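# What the Threshold Lasso Estimates When There Is No Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Lasso estimator of a regression threshold when the true regression is linear, and the debiased $t$-statistics computed at that estimate. One index of the design governs both. When the index is below one, the Lasso selects the linear model and the statistics are uniformly asymptotically normal. When it exceeds one, the Lasso can use threshold terms to offset its own shrinkage. The confidence intervals then undercover at every nominal level, for all but at most one choice of tie-breaking point. An intercept and a linear term in the threshold variable are enough for this to happen. At a fixed nondegenerate model, the spurious threshold has a deterministic limit, which it approaches at rate $(\log p)^{-1/3}$ with a Chernoff distribution. We also find the exact worst-case size near independence. With $s$ nonzero slopes, once the dependence between the covariates and the threshold variable is of larger order than $s^{-1/2}$, this size equals that of trying every threshold and reporting the most significant. It is roughly 0.4 for a 5% test with 15% trimming. An anchoring penalty of smaller order than $s\log p/n$ cannot rule this out.

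**Keywords:** Cube-root asymptotics, Davies problem, Debiased Lasso, Threshold models, Uniform inference.

**JEL Codes:** C12, C13, C24, C55.

# 1 Introduction

Suppose that a researcher fits the threshold regression

$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n, \tag{1.1}$$

with $p\ge n$ covariates, and that in truth $\delta_0=0$. The Lasso of Lee et al. (2016) still returns a threshold estimate $\hat\tau$, and Li and Yan (2024) compute their debiased $t$-statistics at that value. Because $\tau_0$ is not identified, the theory for this case has relied on bounds that hold for all thresholds at once. In this paper we ask where $\hat\tau$ actually lands.

The answer decides whether inference is valid. A least squares threshold is chosen by the noise, so $t$-statistics evaluated there are not normal (Davies, 1977; Hansen, 1996). Theorems 3 and 4 of Li and Yan (2024) state that the Lasso escapes this problem uniformly over sparse coefficients. Their argument proves a central limit theorem at each fixed threshold and then evaluates it at $\hat\tau$. A later version of their paper (Li and Yan, revised) points out that this step needs more. It changes the estimator by adding a penalty that anchors $\hat\tau$ at a reference point. To our knowledge, it has not been determined whether the original conclusion is true, or whether the anchor is needed.

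The mechanism behind our answer is shrinkage. With penalty level $\lambda$, the linear Lasso can leave a bias of order $\lambda$ in each of $s$ coefficients. If the covariates depend on $Q_i$, the resulting part of the residual varies with $Q_i$. A threshold term may then absorb it at a lower $\ell_1$ cost than the original covariates would.

We obtain three main results.

First, an index $\vartheta$ of the design separates validity from failure (Theorems 1 and 3). If $\vartheta<1$, as under independence, the profiled criterion is exactly flat with probability approaching one. The tie-breaking rule then fixes $\hat\tau$, and uniform normality holds. If $\vartheta>1$ and the errors are homoskedastic, there are linear models at which the noise decides whether a threshold is reported. The estimator then contains a hidden pretest, and the intervals undercover.

Second, at a fixed linear model, $\hat\tau$ converges to the maximizer of an explicit function, provided that maximizer is unique (Theorem 2). The function depends only on the design and the signs of $\beta_0$. Under nondegeneracy, the rate is $(\log p)^{-1/3}$ and the limit law is Chernoff's.

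Third, we find the exact worst-case size when the dependence between $X_i$ and $Q_i$ has size $\epsilon_n\to0$ (Theorem 4). The size is nominal if $\epsilon_n^2s\to0$. If $\epsilon_n^2s\to\infty$, there are linear models in which the Lasso asymptotically picks the threshold with the largest absolute $t$-statistic. The theorem covers anchors too, and shows that $s\lambda^2$ is the critical order of the anchoring penalty.

The existing literature on the high-dimensional model does not describe the unanchored $\hat\tau$ when $\delta_0=0$. Lee et al. (2016) prove oracle inequalities and read $\hat\delta=0$ as selection of the linear model. Callot et al. (2017) obtain consistent selection by hard thresholding, assuming that $Q_i$ is independent of the covariates. For fixed dimension, Elliott and Müller (2014) and Andrews et al. (2021) study inference after a weakly identified break has been estimated.

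Several of our tools are borrowed. The index is an irrepresentability constant in the sense of Zhao and Yu (2006), and we verify Lasso solutions by the primal–dual method of Wainwright (2009). Limit programs for the Lasso go back to Knight and Fu (2000) and Zou (2006). The cube-root argument follows Kim and Pollard (1990). Bühlmann and Yu (2002) and Banerjee and McKeague (2007) find Chernoff limits for split points of misspecified models; here the model is correct and the penalty creates the split. Leeb and Pötscher (2005) explain the nonuniformity caused by pretests, and the significance-maximizing selector is the benchmark of Berk et al. (2013).

**Organization:** Section 2 studies the Lasso and its threshold estimate. Section 3 turns to debiased inference. Section 4 works out two examples, and Section 5 concludes. Proofs are collected in the Appendix.

## Notation

We write $|a|_q$ for the $\ell_q$ norm, $|a|_0$ for the number of nonzero entries, $a^{(j)}$ or $a_j$ for a coordinate, and $e_j$ for a unit vector. For $a\in\mathbb R^n$, $\|a\|_n^2=n^{-1}\sum_ia_i^2$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_{\ell_\infty}$ the largest absolute row sum, and $\|\cdot\|_{\rm op}$ the operator norm. We put $r_n=\sqrt{\log p/n}$ and abbreviate "with probability approaching one" to "wpa1". **Throughout, $\delta_0=0$**, and $\alpha_0=(\beta_0',0')'$.

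# 2 The Lasso Estimator without a Threshold Effect

## 2.1 Lasso Estimation

Fix $\mathbb T=[t_0,t_1]$ with $0<t_0<t_1<1$. Let $\boldsymbol X_i(\tau)=(X_i',X_i'\mathbf 1\{Q_i<\tau\})'$, and let $\boldsymbol X(\tau)$ be the $n\times2p$ matrix with these rows. Define

$$M(\tau)=E[X_iX_i'\mathbf 1\{Q_i<\tau\}],\quad M=M(1),\quad N(\tau)=M-M(\tau),\quad \Sigma(\tau)=E[\boldsymbol X_i(\tau)\boldsymbol X_i(\tau)'].$$

The column scales are $d_j(\tau)=M_{jj}(\tau)^{1/2}$ and $d_j=d_j(1)$. Put $D(\tau)=\operatorname{diag}(d_j(\tau))$, $D=D(1)$ and $\boldsymbol D(\tau)=\operatorname{diag}(D,D(\tau))$. Hats denote sample versions.

For each $\tau$, the Lasso $\hat\alpha(\tau)=(\hat\beta(\tau)',\hat\delta(\tau)')'$ minimizes

$$L_n(\alpha,\tau)=\|Y-\boldsymbol X(\tau)\alpha\|_n^2+2\lambda|\hat{\boldsymbol D}(\tau)\alpha|_1,\qquad \lambda=Ar_n. \tag{2.1}$$

Our $2\lambda$ is the $\lambda$ of Li and Yan (2024). We omit their box constraint, which does not bind wpa1 if $\alpha_0$ stays away from the boundary of the box.

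Let $\tilde\beta$ be the linear Lasso, which minimizes (2.1) subject to $\delta=0$, and put $\tilde\alpha=(\tilde\beta',0')'$. The gain from allowing a threshold at $\tau$ is

$$G_n(\tau)=L_n(\tilde\alpha,\tau)-L_n(\hat\alpha(\tau),\tau)\ge0 .$$

The first term does not depend on $\tau$. Fix a *default* $\tau_\circ\in\mathbb T$, and let $\mathbb T_n=(\{Q_1,\dots,Q_n\}\cap\mathbb T)\cup\{\tau_\circ,t_1\}$. This grid represents every sample split available in $\mathbb T$. Define

$$\hat\tau\in\arg\max_{\tau\in\mathbb T_n}\{G_n(\tau)-\rho_n|\tau-\tau_\circ|\},\qquad \hat\delta=\hat\delta(\hat\tau), \tag{2.2}$$

with $\hat\tau=\tau_\circ$ whenever $\tau_\circ$ is a maximizer.

Lee et al. (2016) and Li and Yan (2024) take the largest optimizer, which corresponds to $\rho_n=0$ and $\tau_\circ=t_1$. The anchored estimator has $\rho_n\asymp\lambda$. We set $\rho_n=0$ except in Section 3.3.

**Assumption 1.** *The observations are i.i.d., their law may depend on $n$, and $p\ge n$. For a constant $K$:*

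*(i) $Q_i$ is uniform on $(0,1)$, and $E[\exp\{(v'X_i)^2/K\}\mid Q_i]\le2$ whenever $|v|_2=1$.*

*(ii) $M(\tau')-M(\tau)\succeq K^{-1}(\tau'-\tau)^3I$ for $0\le\tau<\tau'\le1$.*

*(iii) $E[U_i\mid X_i,Q_i]=0$, $E[U_i^2\mid X_i,Q_i]\ge1/K$, and $E[\exp(U_i^2/K)\mid X_i,Q_i]\le2$.*

*(iv) $\beta_0\in\mathcal B(s)=\{\beta:|\beta|_0\le s,\ |\beta|_\infty\le K\}$, where $s\ge1$ and $s^2\log p/\sqrt n\to0$.*

The cube in (ii) allows $Q_i$ to be one of the regressors. The tail conditions are stronger than those of Li and Yan (2024), so the failures below are not caused by heavy tails.

In all results, $A$ is any fixed constant above a bound that depends only on $K$, $\mathbb T$ and, where it appears, a fixed margin $\mu\in(0,1)$. The integer $C_1$ is a sufficiently large constant depending only on $K$ and $\mathbb T$.

## 2.2 Selection between the Linear and Threshold Models

For $k\ge1$, define the design index

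$$\vartheta_k(\tau)=\max_{0<|b|_0\le k}\frac{|D(\tau)^{-1}M(\tau)b|_\infty}{|D^{-1}Mb|_\infty},\qquad \vartheta_k=\max_{\tau\in\mathbb T}\vartheta_k(\tau). \tag{2.3}$$

It exceeds one when some sparse linear signal $X_i'b$ is more correlated with a threshold column than with any original covariate. Without the sparsity restriction,

$$\vartheta_p(\tau)=\|D(\tau)^{-1}M(\tau)M^{-1}D\|_{\ell_\infty}.$$

If $Q_i$ is independent of $X_i$, then $\vartheta_k(\tau)=\sqrt\tau<1$, however the covariates are correlated with one another.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) If $\vartheta_{C_1s}\le1-\mu$ for all $n$, then wpa1, uniformly over $\beta_0\in\mathcal B(s)$, we have $\hat\delta(\tau)=0$ for every $\tau\in\mathbb T$ and $\hat\tau=\tau_\circ$.*

*(ii) If $\vartheta_s\ge1+\mu$ for all $n$, then $\sup_{\beta_0\in\mathcal B(s)}P(\hat\delta\ne0)\to1$.*

Raising $A$ does not help in case (ii), because the shrinkage bias grows in proportion to the penalty.

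## 2.3 The Limit of the Spurious Threshold

We next hold the model fixed as the sample grows.

**Assumption 2.** *$X_i$ consists of the first $p$ terms of an infinite sequence whose joint law with $(Q_i,U_i)$ does not depend on $n$. The vector $\beta_0$ is fixed and has finite support $J_0$.*

For $u=(u_\beta,u_\delta)\in\ell_2\times\ell_2$, define

$$V(u,\tau)=u'\Sigma(\tau)u+2\sum_{j\in J_0}d_j\operatorname{sgn}(\beta_0^{(j)})u_\beta^{(j)}+2\sum_{j\notin J_0}d_j|u_\beta^{(j)}|+2\sum_jd_j(\tau)|u_\delta^{(j)}|.$$

Let $u(\tau)$ be its unique minimizer, and put

$$\Gamma(\tau)=\min_{u:\,u_\delta=0}V(u,\tau)-V(u(\tau),\tau)\ge0. \tag{2.4}$$

We say that *strict complementarity* holds at $\tau$ if $|(\Sigma(\tau)u(\tau))_j|<\boldsymbol D_{jj}(\tau)$ at every baseline or threshold coordinate $j$ outside $J_0$ where $u(\tau)$ vanishes. Let $\mathbb C=\arg\max_t\{W(t)-t^2\}$ be Chernoff's variable, where $W$ is a two-sided standard Brownian motion.

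**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Uniformly over $\tau\in\mathbb T$,*

$$\left|\lambda^{-1}(\hat\alpha(\tau)-\alpha_0)-u(\tau)\right|_1\to_p0,\qquad \lambda^{-2}G_n(\tau)\to_p\Gamma(\tau).$$

*If $\Gamma$ has a unique maximizer $\tau^\dagger$, then $\hat\tau\to_p\tau^\dagger$ and $\hat\delta/\lambda\to_pu_\delta(\tau^\dagger)\ne0$.*

*(ii) Suppose also that $\tau^\dagger$ is interior and satisfies strict complementarity. Near $\tau^\dagger$, let the entries of $M(\cdot)$ be twice continuously differentiable and those of $E[X_iX_i'U_i^2\mid Q_i=\cdot\,]$ be continuous. Then $\Gamma$ is twice continuously differentiable near $\tau^\dagger$. If $\Gamma''(\tau^\dagger)<0$, then*

$$(A^2\log p)^{1/3}(\hat\tau-\tau^\dagger)\to_d\left(\frac{4\omega}{|\Gamma''(\tau^\dagger)|}\right)^{2/3}\mathbb C,\qquad \omega^2=E\big[(X_i'u_\delta(\tau^\dagger))^2U_i^2\mid Q_i=\tau^\dagger\big].$$

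Section 4.2 gives a model that meets all of these conditions.

The point $\tau^\dagger$ does not depend on $A$, on the error distribution, or on the magnitudes of the nonzero slopes. Independent large samples will therefore agree on it, and so will different large penalty constants. Such agreement is not evidence that a threshold exists.

# 3 The Debiased Lasso Estimator and Uniform Inference

## 3.1 The Debiased Lasso Estimator

We use the construction of Li and Yan (2024), which adapts van de Geer et al. (2014). It starts from

$$\Theta(\tau)=\Sigma(\tau)^{-1}=\begin{bmatrix}N(\tau)^{-1}&-N(\tau)^{-1}\\-N(\tau)^{-1}&M(\tau)^{-1}+N(\tau)^{-1}\end{bmatrix}. \tag{3.1}$$

Row $j$ of $M(\tau)^{-1}$ is estimated by $\hat\gamma'/\hat z^2$. Here $\hat\gamma$ minimizes

$$\gamma'\hat M(\tau)\gamma+\lambda_{node}\sum_{l\ne j}\hat d_l(\tau)|\gamma_l|\quad\text{subject to }\gamma_j=1,$$

and $\hat z^2$ is the minimum value. The rows of $N(\tau)^{-1}$ are estimated in the same way from the other regime. Substitution into (3.1) gives $\hat\Theta(\tau)$.

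With residuals $\hat U(\tau)=Y-\boldsymbol X(\tau)\hat\alpha(\tau)$, define

$$\hat a(\tau)=\hat\alpha(\tau)+\frac{\hat\Theta(\tau)\boldsymbol X(\tau)'\hat U(\tau)}{n},\qquad T_n(\tau)=\frac{\sqrt n\,g'(\hat a(\tau)-\alpha_0)}{\{n^{-1}\sum_i(g'\hat\Theta(\tau)\boldsymbol X_i(\tau))^2\hat U_i(\tau)^2\}^{1/2}} .$$

The contrast $g\ne0$ is deterministic, may depend on $n$, and has a bounded number of nonzero entries. The reported statistic is $T_n=T_n(\hat\tau)$.

**Assumption 3.** *For $\tau\in\mathbb T$, each row of $M(\tau)^{-1}$ and $N(\tau)^{-1}$ has at most $\bar s$ nonzero entries, and $s^2\bar s^2\log p/\sqrt n\to0$. Moreover, $\lambda_{node}=A'r_n$ for a sufficiently large constant $A'$.*

## 3.2 When Uniform Inference Holds

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold.*

*(i) If $\vartheta_{C_1s}\le1-\mu$ for all $n$, then*

$$\sup_{\beta_0\in\mathcal B(s)}\sup_{t\in\mathbb R}|P(T_n\le t)-\Phi(t)|\to0 .$$

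*(ii) Suppose that $E[U_i^2\mid X_i,Q_i]=\sigma^2$, and that for each $n$ we have $\vartheta_k\ge1+\mu$ for some $k\le s/C_1$. Then there is a point $\tau^*\in\mathbb T$ with the following property. For every default $\tau_\circ\ne\tau^*$, there is a sequence of contrasts for which*

$$\limsup_{n\to\infty}\sup_{\beta_0\in\mathcal B(s)}P(|T_n|>z)>2\{1-\Phi(z)\}\qquad\text{for every }z>0 .$$

*Each contrast selects one threshold effect $\delta^{(j)}$ or one lower-regime slope $\beta^{(j)}+\delta^{(j)}$. The point $\tau^*$ is a subsequential limit of points $\tau_n^*$ with $\vartheta_k(\tau_n^*)\ge(1-\mu)\vartheta_k$.*

*(iii) If Assumption 2 holds and $\Gamma$ has a unique maximizer, then $T_n\to_dN(0,1)$.*

Parts (i) and (ii) match at $\vartheta=1$, up to a constant factor in the sparsity level and the single exceptional default. Part (iii) shows why the failure is easy to miss. The statistic can be normal at a fixed model even though the Lasso reports a threshold that does not exist.

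Section 4.1 applies part (ii) with $\tau_\circ=t_1$. It shows that the uniformity claim in Theorems 3 and 4 of Li and Yan (2024) fails on the no-threshold class. This does not affect their results for a fixed threshold effect, or their anchored estimator.

## 3.3 Worst-Case Size and the Anchor

We now measure how large the distortion can be, and allow any anchor $\rho_n\ge0$ in (2.2).

Fix $K\ge6$, sequences $s\le\bar s$ satisfying the rate condition in Assumption 3, and $\epsilon_n\to0$. Let $\mathcal P_n$ consist of the laws that satisfy Assumptions 1 and 3, have $E[U_i^2\mid X_i,Q_i]=1$, and obey

$$\|E[X_iX_i'\mid Q_i]-M\|_{\rm op}\le\epsilon_n\quad\text{almost surely}. \tag{3.2}$$

Take $g=e_{p+1}$, so that $T_n$ tests the true hypothesis $\delta_0^{(1)}=0$. Let $\mathbb B$ be a Brownian bridge, and put

$$\Lambda_n=\frac{\epsilon_n^2\,s}{1+\rho_n/\lambda^2}.$$

**Theorem 4.** *(i) If $\Lambda_n\to0$, then $T_n\to_dN(0,1)$ uniformly over $\mathcal P_n$.*

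*(ii) If $\Lambda_n\to\infty$, then for every $z>0$,*

$$\lim_{n\to\infty}\sup_{P\in\mathcal P_n}P(|T_n|>z)=P\left(\sup_{\tau\in\mathbb T}\frac{|\mathbb B(\tau)|}{\sqrt{\tau(1-\tau)}}>z\right). \tag{3.3}$$

*No rule for choosing the threshold in $\mathbb T$ has a larger asymptotic size over $\mathcal P_n$. Moreover, along some sequence of laws in $\mathcal P_n$,*

$$|T_n|=\sup_{\tau\in\mathbb T}|T_n(\tau)|+o_p(1)\qquad\text{and}\qquad|\hat\delta^{(1)}|/\lambda\to_p\infty .$$

The square of the supremum in (3.3) is the sup-Wald limit of Andrews (1993). For $\mathbb T=[0.15,0.85]$ and $z=1.96$, the approximation of Miller and Siegmund (1982) puts (3.3) at roughly 0.4. The last assertion shows that the spurious effect also survives hard thresholding at any fixed multiple of $\lambda$.

Without an anchor, the transition occurs at $\epsilon_n\asymp s^{-1/2}$. The more relevant covariates there are, the less dependence the procedure tolerates.

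If $s\to\infty$ and $\rho_n=o(s\lambda^2)$, part (ii) applies whenever $\epsilon_n\to0$ slowly enough. Such an anchor therefore leaves the worst-case size at its maximum. Conversely, Li and Yan (revised, Theorem 1) bound $|\hat\tau-\tau_\circ|$ by a multiple of $s\lambda^2/\rho_n$. Their argument shows that $\rho_n\gg s\lambda^2$ suffices, and our proof of part (i) refines it. Their choice $\rho_n\asymp\lambda$ lies on the safe side, because $s\lambda\to0$.

# 4 Examples

## 4.1 The Threshold Variable as a Regressor

Let $X_i^{(1)}=1$ and $X_i^{(2)}=\sqrt3(1-2Q_i)$. Let the other covariates and $U_i$ be independent standard normals, independent of $Q_i$. Take $p=n$ and $\mathbb T=[0.15,0.85]$. Assumptions 1 and 3 hold with $\bar s=2$ and any fixed $s$.

Here $M=I$, $M_{12}(\tau)=\sqrt3\,\tau(1-\tau)$, and $M_{22}(\tau)=\{1-(1-2\tau)^3\}/2$. For $k\ge2$,

$$\vartheta_k(\tau)=\max\left\{\frac{\tau+M_{12}(\tau)}{\sqrt\tau},\ \frac{M_{22}(\tau)+M_{12}(\tau)}{\sqrt{M_{22}(\tau)}}\right\}.$$

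This gives $\vartheta_2(0.5)>1.31$ and $\vartheta_2(0.85)<1.17$. Apply Theorem 3(ii) with $\mu=0.1$ and $s=2C_1$. Since $0.9\times1.31>1.17$, the exceptional point $\tau^*$ is not $t_1$. The original procedure therefore undercovers in this design.

## 4.2 A Reproducible Spurious Threshold

Fix $k\ge1$ and a function $\psi:[0,1]\to[-\tfrac12,\tfrac12]$ with $\int\psi=0$. Let $X_i^{(1)}=1$, and let $\iota\in\mathbb R^k$ have all entries equal to $k^{-1/2}$. Take

$$(X_i^{(2)},\dots,X_i^{(k+1)})'\mid Q_i=q\ \sim\ N\big(\psi(q)\iota,\ I_k-\psi(q)^2\iota\iota'\big). \tag{4.1}$$

The other covariates and $U_i$ are independent standard normals, independent of these variables.

Then $M=I$ and $\|E[X_iX_i'\mid Q_i=q]-I\|_{\rm op}=|\psi(q)|$. The matrix $M(\tau)$ equals $\tau I$, except that

$$M_{1j}(\tau)=M_{j1}(\tau)=k^{-1/2}\int_0^\tau\psi(q)\,dq,\qquad 2\le j\le k+1 .$$

Assumption 1(i)–(iii) holds with $K=6$, and one may take $\bar s=k+1$.

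Now let $\psi(q)=\frac12-q$ and $t_0<\frac12<t_1$. Suppose that the first $k+1$ slopes are positive and the rest are zero. Write $w=\tau(1-\tau)$ and

$$y=\frac{\tau+\sqrt k\,w/2-\sqrt\tau}{w-w^2/4}.$$

For large $k$, we have $0<y\le8\sqrt k/15$ on $\mathbb T$. We claim that the nonzero entries of $u(\tau)$ are

$$u_\delta^{(1)}=y,\qquad u_\beta^{(1)}=-1-\tau y,\qquad u_\beta^{(j)}=-1-\frac{wy}{2\sqrt k}\quad(2\le j\le k+1).$$

Indeed, $\Sigma(\tau)u$ equals $-1$ on $J_0$ and $-\sqrt\tau$ at the threshold term of the intercept. At the next $k$ threshold coordinates it equals

$$-\tau+\frac{w}{2\sqrt k}\{(1-2\tau)y-1\},$$

which is smaller in absolute value than $\tau+w/2\le\sqrt\tau$. It vanishes elsewhere. The optimality conditions thus hold with strict complementarity, and

$$\Gamma(\tau)=\frac{(\tau+\sqrt k\,w/2-\sqrt\tau)^2}{w-w^2/4}.$$

As $k\to\infty$, $4\Gamma/k\to w/(1-w/4)$ in $C^2(\mathbb T)$. The limit has a unique nondegenerate maximum at $1/2$. Hence all of Theorem 2 applies for every large fixed $k$. The Lasso reports a threshold near the median, with spread of order $(k\log p)^{-1/3}$.

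# 5 Conclusion

In a linear model, the threshold Lasso either returns its tie-breaking point or locates a threshold at which it can offset its own shrinkage. The index $\vartheta$ determines whether the second outcome can occur, and with it whether debiased inference is uniformly valid over the no-threshold class. In the worst case, penalizing the slopes gives no protection against the search over thresholds.

Our analysis assumes independent sub-Gaussian observations and a sufficiently large penalty constant. It leaves open the boundary cases $\vartheta=1$ and $\Lambda_n\asymp1$, cross-validated penalties, and time series. Threshold autoregressions are a natural next case, since their threshold variable is usually a regressor.

# 6 Appendix

We argue along an arbitrary sequence of laws satisfying the stated assumptions, which yields the uniform statements. Constants $c,C$ depend only on $K$ and $\mathbb T$ unless noted; in particular, they do not depend on $A$. Inequalities are asserted for large $n$. Put

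$$\eta=\sqrt n\lambda=A\sqrt{\log p},\qquad W_n(\tau)=n^{-1/2}\sum_iX_iU_i\mathbf 1\{Q_i<\tau\},\qquad \boldsymbol W_n(\tau)=(W_n(1)',W_n(\tau)')'.$$

The matrix $\dot M(q)=E[X_iX_i'\mid Q_i=q]$ has operator norm at most $K$. Also, for $v=(v_\beta,v_\delta)$,

$$v'\Sigma(\tau)v=v_\beta'N(\tau)v_\beta+(v_\beta+v_\delta)'M(\tau)(v_\beta+v_\delta).$$

Hence $M(\tau)$, $N(\tau)$, $\Sigma(\tau)$ and their inverses are bounded and Lipschitz on $\mathbb T$ in operator norm.

We use two standard limit theorems.

**Functional central limit theorem** (a case of van der Vaart and Wellner, 1996, Theorem 2.11.1). For each $n$, let $(\xi_i,\upsilon_i)$ be i.i.d. with $E[\xi_i\mid\upsilon_i]=0$, $E\xi_i^4=o(n)$, and $\xi_i=0$ unless $\upsilon_i\in[a,b]$. Suppose that $E[\xi_i^2\mathbf 1\{\upsilon_i<t\}]\to\omega^2(t-a)$ uniformly on $[a,b]$. Then $n^{-1/2}\sum_i\xi_i\mathbf 1\{\upsilon_i<t\}$ converges weakly in $\ell^\infty[a,b]$ to $\omega$ times a Brownian motion started at time $a$.

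**Argmax theorem** (Kim and Pollard, 1990, Theorem 2.7). Suppose that processes on $\mathbb R$ converge weakly, uniformly on compacts, to a continuous process that tends to $-\infty$ at infinity and has an almost surely unique maximizer. Then any tight sequence of their maximizers converges in distribution to that maximizer.

## 6.1 Preliminary Lemmas

**Lemma 1.** *Let $(\xi_{i1},\dots,\xi_{iL},Q_i)$ be i.i.d., with $L\le2p^2$ and $E[\exp(|\xi_{il}|/C)\mid Q_i]\le2$. Then wpa1,*

$$\max_l\sup_{\tau\in[0,1]}\Big|n^{-1}\sum_i\xi_{il}\mathbf 1\{Q_i<\tau\}-E[\xi_{1l}\mathbf 1\{Q_1<\tau\}]\Big|\le C'r_n .$$

*In particular, for some $C_0$, the following event holds wpa1:*

$$\mathcal E=\Big\{\sup_{\tau\in[0,1]}n^{-1/2}|W_n(\tau)|_\infty\le C_0r_n,\quad \sup_{\tau\in[0,1]}\|\hat M(\tau)-M(\tau)\|_\infty\le C_0r_n\Big\}.$$

*Proof of Lemma 1.* Bernstein's inequality and a union bound give the result on the grid of mesh $n^{-3}$, because $\log(Ln^3)\le C\log p=o(n)$. Wpa1, no cell contains two of the $Q_i$, and $\max_{i,l}|\xi_{il}|\le C\log p$. Within a cell, each centered average then moves by at most $C\log p/n\le Cr_n$. For $\mathcal E$, note that a product of two sub-Gaussian variables is sub-exponential. □

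**Lemma 2.** *For i.i.d. $(\xi_i,Q_i)$ and an interval $I$, with the supremum taken over subintervals,*

$$E\sup_{I'\subset I}\Big|n^{-1/2}\sum_i\big(\xi_i\mathbf 1\{Q_i\in I'\}-E[\xi_i\mathbf 1\{Q_i\in I'\}]\big)\Big|^2\le CE[\xi_1^2\mathbf 1\{Q_1\in I\}]. \tag{6.1}$$

*Let $m:\mathbb T\to\mathbb R^{2p}$ be deterministic, with $\ell_2$ norm and Lipschitz constant at most $\bar m$. Then $Z(\tau)=m(\tau)'\boldsymbol W_n(\tau)$ satisfies, for intervals $I\subset\mathbb T$,*

$$E\sup_{\mathbb T}|Z|\le C\bar m,\qquad E\sup_{\tau,\tau'\in I}|Z(\tau)-Z(\tau')|\le C\bar m|I|^{1/2}. \tag{6.2}$$

*Proof of Lemma 2.* Symmetrize, condition on the data, and order the observations by $Q_i$. A sum over a subinterval is a difference of two partial sums, so Doob's inequality gives (6.1).

If $\tau_1$ is the left endpoint of $I$, then

$$Z(\tau)-Z(\tau_1)=m(\tau_1)'\{\boldsymbol W_n(\tau)-\boldsymbol W_n(\tau_1)\}+\int_{\tau_1}^\tau\dot m(q)'\boldsymbol W_n(\tau)\,dq .$$

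Apply (6.1) to the first term, and to the integrand for each fixed $q$, using $E[(x'X_i)^2U_i^2\mid Q_i]\le C|x|_2^2$. This proves the second bound in (6.2). The first follows on taking $I=\mathbb T$. □

**Lemma 3.** *Let $\hat\theta$ minimize $\|y-Z\theta\|_n^2+2\ell\sum_jw_j|\theta_j|$, where $c\le w_j\le C$. Suppose that $|\theta_0|_0\le k$, $kr_n\to0$, and $|Z^{(j)\prime}(y-Z\theta_0)|/n\le\ell w_j/2$ for all $j$. Suppose also that $Z'Z/n$ is entrywise within $Cr_n$ of a matrix bounded below by $cI$. Then $|\hat\theta-\theta_0|_q\le Ck^{1/q}\ell$ for $q=1,2$. In particular, on $\mathcal E$,*

$$|\tilde\beta-\beta_0|_q+\sup_{\tau\in\mathbb T}|\hat\alpha(\tau)-\alpha_0|_q\le Cs^{1/q}\lambda,\qquad q=1,2. \tag{6.3}$$

*Proof of Lemma 3.* This is the argument of Bickel et al. (2009). Let $v=\hat\theta-\theta_0$, and let $J$ be the support of $\theta_0$. Comparing objective values gives

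$$\|Zv\|_n^2+\ell\sum_{j\notin J}w_j|v_j|\le3\ell\sum_{j\in J}w_j|v_j| .$$

Thus $|v|_1\le C\sqrt k|v|_2$, and $(c-Ckr_n)|v|_2^2\le\|Zv\|_n^2\le C\ell\sqrt k|v|_2$. □

For $\tau\in\mathbb T\cup\{1\}$ and $b\in\mathbb R^p$, define

$$\kappa_j(\tau)=\frac{n^{-1}\sum_iX_i^{(j)}\mathbf 1\{Q_i<\tau\}(Y_i-X_i'\tilde\beta)}{\lambda\hat d_j(\tau)},\qquad R_j(\tau;b)=\frac{(M(\tau)b)_j}{d_j(\tau)} .$$

With $\Delta=\beta_0-\tilde\beta$, (6.3) implies that on $\mathcal E$,

$$|\lambda\hat d_j(\tau)\kappa_j(\tau)-(M(\tau)\Delta)_j|\le C_0r_n(1+|\Delta|_1)\le2C_0\lambda/A. \tag{6.4}$$

**Lemma 4.** *(i) For every $v=(v_\beta,v_\delta)$,*

$$L_n(\tilde\alpha+v,\tau)-L_n(\tilde\alpha,\tau)\ge v'\hat\Sigma(\tau)v+2\lambda\sum_j\hat d_j(\tau)\big\{|v_\delta^{(j)}|-\kappa_j(\tau)v_\delta^{(j)}\big\}. \tag{6.5}$$

*Moreover, $G_n(\tau)=0$ if and only if $\max_j|\kappa_j(\tau)|\le1$. If this inequality is strict, then $\hat\delta(\tau)=0$.*

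*(ii) Let $|b|_0\le k\le s$ and $\max_j|R_j(1;b)|\le1-\mu'$ for a fixed $\mu'>0$. Then $|b|_2\le C\sqrt k$ and $|b|_1\le Ck$. If $\beta_0=\lambda b$ and $A\ge C/\mu'$, then $\beta_0\in\mathcal B(s)$, and $\tilde\beta=0$ on $\mathcal E$.*

*Proof of Lemma 4.* (i) Expand the square in (2.1). The vector $n^{-1}\sum_iX_i(Y_i-X_i'\tilde\beta)$ is a subgradient of $\lambda|\hat D\beta|_1$ at $\tilde\beta$. So the linear and penalty terms in $v_\beta$ have a nonnegative sum, which gives (6.5). This proves the "if" statement and the last assertion. If some $|\kappa_j(\tau)|>1$, a small step along $\pm e_{p+j}$ lowers the criterion.

(ii) The norm bounds follow from $c|b|_2^2\le b'Mb\le C|b|_1\le C\sqrt k|b|_2$. On $\mathcal E$,

$$\Big|n^{-1}\sum_iX_i^{(j)}Y_i\Big|\le\lambda\{(1-\mu')d_j+2C_0/A\}<\lambda\hat d_j\quad\text{for all }j,$$

so zero is the unique linear Lasso solution. □

Normalize $|g|_2=1$, which does not change $T_n$. Define

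$$m(\tau)=\Theta(\tau)g,\qquad \sigma_g^2(\tau)=E[(m(\tau)'\boldsymbol X_i(\tau))^2U_i^2],\qquad Z_n(\tau)=\frac{m(\tau)'\boldsymbol W_n(\tau)}{\sigma_g(\tau)}.$$

The curves $m$ and $m/\sigma_g$ are bounded and Lipschitz, so (6.2) applies to $Z_n$.

**Lemma 5.** *Under Assumptions 1 and 3, $\sup_{\tau\in\mathbb T}|T_n(\tau)-Z_n(\tau)|=o_p(1)$. If $\hat\tau-\tau_n\to_p0$ for a deterministic sequence $\tau_n\in\mathbb T$, then $T_n\to_dN(0,1)$.*

*Proof of Lemma 5.* The expansion parallels that of Li and Yan (2024). All orders below are uniform in $\tau$.

**Step 1: nodewise regressions.** Fix a row $j$, and put $z^2(\tau)=1/[M(\tau)^{-1}]_{jj}$ and $\gamma(\tau)=z^2(\tau)M(\tau)^{-1}e_j$. The vector $\gamma(\tau)$ is $\bar s$-sparse, bounded and Lipschitz in $\ell_2$. It satisfies $(M(\tau)\gamma(\tau))_l=0$ for $l\ne j$.

Apply Lemma 1 to the variables $X_i^{(l)}X_i'\gamma(t)$, with $t$ on a grid of mesh $1/n$. At the nearest grid point, $|\gamma(\tau)-\gamma(t)|_1\le C\sqrt{\bar s}/n$. Hence wpa1,

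$$|(\hat M(\tau)-M(\tau))\gamma(\tau)|_\infty\le Cr_n .$$

Lemma 3 gives $|\hat\gamma-\gamma|_q=O_p(\bar s^{1/q}r_n)$ for $q=1,2$. Since $(\hat\gamma-\gamma)'M(\tau)\gamma=0$,

$$|\hat z^2-z^2|\le|\hat\gamma|_1^2\|\hat M(\tau)-M(\tau)\|_\infty+C|\hat\gamma-\gamma|_2^2+C\lambda_{node}|\hat\gamma|_1=O_p(\bar sr_n).$$

The same holds in the other regime. Only a bounded number of rows enter $\hat m=\hat\Theta'g$, and $|m|_1=O(\sqrt{\bar s})$. Therefore

$$|\hat m-m|_1=O_p(\bar s^{3/2}r_n),\qquad |\hat\Sigma\hat m-g|_\infty=O_p(\bar s^{3/2}r_n).$$

**Step 2: the numerator.** By (6.3) and Assumption 3,

$$\sqrt n\,g'(\hat a-\alpha_0)-m'\boldsymbol W_n=(\hat m-m)'\boldsymbol W_n-\sqrt n(\hat\Sigma\hat m-g)'(\hat\alpha-\alpha_0)=O_p\Big(\frac{s\bar s^{3/2}\log p}{\sqrt n}\Big)=o_p(1).$$

**Step 3: the denominator.** Since $\max_i|X_i|_\infty=O_p(\sqrt{\log p})$, both $\max_i|(\hat m-m)'\boldsymbol X_i|$ and $\max_i|\hat U_i-U_i|$ are $o_p(1)$. Also, $\|U\|_n$ and $\|\boldsymbol Xm\|_n$ are $O_p(1)$. The denominator therefore equals $(m'\tilde\Omega m)^{1/2}+o_p(1)$, where

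$$\tilde\Omega(\tau)=n^{-1}\sum_i\boldsymbol X_i(\tau)\boldsymbol X_i(\tau)'U_i^2 .$$

For deterministic $x,y$, (6.1) gives $E\sup_\tau|x'(\tilde\Omega-E\tilde\Omega)y|\le C|x|_2|y|_2/\sqrt n$. Writing $m(\tau)=m(t_0)+\int_{t_0}^\tau\dot m$ in both arguments yields $m'\tilde\Omega m-\sigma_g^2=O_p(n^{-1/2})$.

This proves the first assertion. For the second, (6.2) gives $Z_n(\hat\tau)-Z_n(\tau_n)=o_p(1)$. Lyapunov's theorem applies to $Z_n(\tau_n)$, whose summands have bounded fourth moments. □

## 6.2 Proofs for Section 2

*Proof of Theorem 1.* (i) Work on $\mathcal E$. Optimality of $\tilde\beta$ gives $|\kappa_j(1)|\le1$, with equality on its support. By (6.4),

$$|D^{-1}M\Delta|_\infty\le\lambda(1+C/A), \tag{6.6}$$

and $|(M\Delta)_j|\ge c\lambda$ whenever $\tilde\beta^{(j)}\ne0$. By (6.3), $|M\Delta|_2^2\le Cs\lambda^2$. Hence $|\tilde\beta|_0\le Cs$ and $|\Delta|_0\le C_1s$.

Apply (2.3) to $b=\Delta$ and use (6.4) again. For large $A$ this gives

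$$\max_j\sup_{\tau\in\mathbb T}|\kappa_j(\tau)|\le1-\mu+C/A<1 .$$

Lemma 4(i) now gives $\hat\delta(\tau)=0$ and $G_n(\tau)=0$ for every $\tau$. Hence $\hat\tau=\tau_\circ$.

(ii) Let $b$ attain $\vartheta_s$, scaled so that $\max_{j,\tau\in\mathbb T}|R_j(\tau;b)|=(1+\mu)^{1/2}$. Then $\max_j|R_j(1;b)|\le(1+\mu)^{-1/2}$. Take $\beta_0=\lambda b$. On $\mathcal E$, Lemma 4(ii) gives $\Delta=\lambda b$, and (6.4) gives $\max_{j,\tau}|\kappa_j(\tau)|>1$. Thus $G_n(\hat\tau)>0$, which forces $\hat\delta\ne0$. □

*Proof of Theorem 2.* In this proof, $c$ and $C$ may depend on the fixed model.

**Step 1: the limit program is finite-dimensional.** The function $V(\cdot,\tau)$ is lower semicontinuous and uniformly strongly convex. From $V(u(\tau),\tau)\le V(0,\tau)=0$ we obtain $|u(\tau)|_1\le C$. On that ball $V$ is Lipschitz in $\tau$, so

$$c|u(\tau)-u(\tau')|_2^2\le V(u(\tau'),\tau)-V(u(\tau),\tau)\le C|\tau-\tau'| .$$

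Thus $\Gamma$ is continuous, and $\{\Sigma(\tau)u(\tau):\tau\in\mathbb T\}$ is compact in $\ell_2\times\ell_2$. There is therefore a finite coordinate set $J\supset J_0$ such that

$$|(\Sigma(\tau)u(\tau))_j|\le\boldsymbol D_{jj}(\tau)/2\qquad\text{for all }j\notin J\text{ and }\tau\in\mathbb T .$$

By optimality, every $u(\tau)$ is supported in $J$.

**Step 2: part (i).** Let $V_n(u,\tau)=\lambda^{-2}\{L_n(\alpha_0+\lambda u,\tau)-L_n(\alpha_0,\tau)\}$. For bounded $u$ supported in $J$, this equals $V(u,\tau)$ with sample moments in place of population moments, minus $2u'\boldsymbol W_n(\tau)/\eta$.

By Lemma 2, $V_n\to_pV$ uniformly over such $u$ and over $\tau$. Convexity of $V_n$ and strong convexity of $V$ imply that the minimizer $\hat u(\tau)$ of $V_n$ on $\mathbb R^J$ converges to $u(\tau)$ uniformly.

Uniformly over $j\notin J$ and $\tau$, wpa1,

$$\big|(\boldsymbol W_n(\tau)/\eta-\hat\Sigma(\tau)\hat u(\tau))_j\big|\le C_0/A+\boldsymbol D_{jj}(\tau)/2+o_p(1)<\hat{\boldsymbol D}_{jj}(\tau).$$

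Since $\hat\Sigma_{JJ}(\tau)$ is positive definite, $\alpha_0+\lambda\hat u(\tau)$ is the unique unrestricted Lasso solution. The same argument applies to $\tilde\beta$, and both uniform limits follow.

Consistency of $\hat\tau$ follows from continuity of $\Gamma$. A unique maximizer of $\Gamma\ge0$ has $\Gamma(\tau^\dagger)>0$, so $u_\delta(\tau^\dagger)\ne0$.

**Step 3: a local expansion.** Let $J^\dagger$ be the union of $J_0$ and the support of $u(\tau^\dagger)$. Let $\zeta$ record the signs of $\beta_0$ on $J_0$ and those of $u(\tau^\dagger)$ on $J^\dagger\setminus J_0$.

By strict complementarity and Step 2, there is an interval $I$ around $\tau^\dagger$ on which the following holds wpa1. Both $u(\tau)$ and $\hat u(\tau)$ vanish outside $J^\dagger$ and have signs $\zeta$ on $J^\dagger\setminus J_0$. Restrict all vectors and matrices to $J^\dagger$. On $I$,

$$u=-\Sigma^{-1}\boldsymbol D\zeta,\qquad \Gamma=\text{const}+\zeta'\boldsymbol D\Sigma^{-1}\boldsymbol D\zeta,$$

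$$-\eta^2\min_uV_n=(\boldsymbol W_n-\eta\hat{\boldsymbol D}\zeta)'\hat\Sigma^{-1}(\boldsymbol W_n-\eta\hat{\boldsymbol D}\zeta).$$

In particular, $u$ and $\Gamma$ are twice continuously differentiable on $I$.

On this finite set of coordinates, (6.1) shows that $\hat\Sigma-\Sigma$ and $\hat{\boldsymbol D}-\boldsymbol D$ are uniformly $O_p(n^{-1/2})$. Since $\eta^2/\sqrt n\to0$, uniformly on $I$,

$$n\{G_n(\tau)-G_n(\tau^\dagger)\}=\eta^2\{\Gamma(\tau)-\Gamma(\tau^\dagger)\}+2\eta\{u(\tau)'\boldsymbol W_n(\tau)-u(\tau^\dagger)'\boldsymbol W_n(\tau^\dagger)\}+O_p(1). \tag{6.7}$$

**Step 4: part (ii).** Shrink $I$ so that $\Gamma(\tau)-\Gamma(\tau^\dagger)\le-c(\tau-\tau^\dagger)^2$ there. Wpa1, $\hat\tau\in I$ and the remainder in (6.7) is at most $c\eta^{2/3}/2$.

For $l\ge0$, consider the shell $2^l<\eta^{2/3}|\tau-\tau^\dagger|\le2^{l+1}$. If $\hat\tau$ lies in it, the second term of (6.7) is at least $c\eta^{2/3}4^l/2$ at $\hat\tau$. By (6.2) and Markov's inequality, this has probability at most $C2^{-3l/2}$. Summing over large $l$ shows that $\eta^{2/3}(\hat\tau-\tau^\dagger)$ is tight.

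Set $\tau=\tau^\dagger+\eta^{-2/3}t$ and divide (6.7) by $\eta^{2/3}$. Uniformly on compacts, the result is

$$\tfrac12\Gamma''(\tau^\dagger)t^2+2\eta^{1/3}u_\delta(\tau^\dagger)'\{W_n(\tau^\dagger+\eta^{-2/3}t)-W_n(\tau^\dagger)\}+o_p(1).$$

The localized summands have fourth moments $O(\eta^{2/3})=o(n)$. The functional central limit theorem therefore gives the limit $\frac12\Gamma''(\tau^\dagger)t^2+2\omega W(t)$. The argmax theorem and Brownian scaling complete the proof. □

## 6.3 Proof of Theorem 3

Parts (i) and (iii) follow from Lemma 5, combined with Theorems 1(i) and 2(i) respectively.

For part (ii), we construct a linear model in which exactly one threshold column is about to enter. The next lemma does this with the familiar device of exposing a point by a quadratic perturbation, arranged so as to preserve sparsity.

**Lemma 6.** *Under the conditions of Theorem 3(ii), there is $\mu'>0$, depending only on $K,\mathbb T,\mu$, with the following property. For each $n$, there are $b^*$ with $|b^*|_0\le s$, an index $j^*$, and $\tau_n^*\in\mathbb T$ such that $R_{j^*}(\tau_n^*;b^*)=1$ and, for all $\tau\in\mathbb T$,*

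$$\max_j|R_j(1;b^*)|\le1-\mu',\qquad\max_{j\ne j^*}|R_j(\tau;b^*)|\le1-\mu',$$

$$-1+\mu'\le R_{j^*}(\tau;b^*)\le1-\mu'|\tau-\tau_n^*|^6 .$$

*Moreover, $\vartheta_k(\tau_n^*)\ge(1-\mu)\vartheta_k$.*

*Proof of Lemma 6.* Let $b$ attain $\vartheta_k$, scaled so that $\max_{j,\tau\in\mathbb T}|R_j(\tau;b)|=1$. Then

$$\max_j|R_j(1;b)|=1/\vartheta_k\le1/(1+\mu),$$

and $|b|_2^2\le Ck$ by Lemma 4(ii). Put $J=\{j:\max_{\tau\in\mathbb T}|R_j(\tau;b)|\ge1/2\}$. We have $|J|\le Ck$, because

$$\sum_j\max_\tau(M(\tau)b)_j^2\le\int_0^1|\dot M(q)b|_2^2\,dq\le Ck .$$

For a label $\ell=(\zeta,j,\tau)\in\{\pm1\}\times J\times\mathbb T$, let $a_\ell$ be the vector $\zeta M(\tau)e_j/d_j(\tau)$ with its coordinates outside $J$ set to zero. Then $|a_\ell|_2\le C$.

These vectors are separated. Let $\ell'=(\zeta',j',\tau')$ with $\tau\le\tau'$. The $j'$-th coordinates of $a_\ell$ and $a_{\ell'}$ are $\zeta M_{jj'}(\tau)/d_j(\tau)$ and $\zeta'd_{j'}(\tau')$. There are three cases.

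- If $j\ne j'$, the Schur complement bound $M_{j'j'}(\tau)-M_{jj'}(\tau)^2/M_{jj}(\tau)\ge c$ shows that they differ by at least $c$.
- If $j=j'$ and $\zeta\ne\zeta'$, they differ by $d_j(\tau)+d_j(\tau')\ge c$.
- If $j=j'$ and $\zeta=\zeta'$, they differ by at least $c(\tau'-\tau)^3$, by Assumption 1(ii).

Fix a small $\nu>0$. Let $\ell^*=(\zeta^*,j^*,\tau_n^*)$ maximize $\zeta R_j(\tau;b)+\nu|a_\ell|_2^2$ over labels, and put $\bar b=b+2\nu a_{\ell^*}$. Since $a_{\ell^*}$ is supported in $J$, every label satisfies

$$\begin{aligned}\zeta R_j(\tau;\bar b)&=\zeta R_j(\tau;b)+\nu|a_\ell|_2^2+\nu|a_{\ell^*}|_2^2-\nu|a_\ell-a_{\ell^*}|_2^2\\&\le\zeta^*R_{j^*}(\tau_n^*;\bar b)-\nu|a_\ell-a_{\ell^*}|_2^2 .\end{aligned}\tag{6.8}$$

Replacing $b$ by $\bar b$ changes each $R_j(\tau;\cdot)$, including those at $\tau=1$, by at most $C\nu$. In particular, $\zeta^*R_{j^*}(\tau_n^*;\bar b)\in[1-C\nu,1+C\nu]$.

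Set $b^*=\bar b/R_{j^*}(\tau_n^*;\bar b)$. It has at most $k+|J|\le C_1k\le s$ nonzero entries. For small $\nu$, the required bounds at $\tau=1$ and for $j\notin J$ are inherited from $b$. Those for $j\in J$ follow from (6.8) and the separation above. Finally,

$$\vartheta_k(\tau_n^*)/\vartheta_k\ge|R_{j^*}(\tau_n^*;b)|\ge1-C\nu\ge1-\mu .\qquad\square$$

*Proof of Theorem 3(ii).* Pass to a subsequence along which $\tau_n^*$ converges, and call its limit $\tau^*$. Fix $\tau_\circ\ne\tau^*$.

**Step 1: the hidden pretest.** For $x\in\{-1,1\}$, take $\beta_0=(\lambda-x\sigma/\sqrt n)b^*$. The scalar factor is $\lambda(1+o(1))$.

By Lemma 4(ii), Lemma 6 and (6.4), on $\mathcal E$ we have $\tilde\beta=0$, $|\kappa_j(\tau)|<1$ for $j\ne j^*$, and $\kappa_{j^*}(\tau)>-1$. Hence $G_n(\tau)>0$ if and only if $\kappa_{j^*}(\tau)>1$.

Put $\Xi_n(\tau)=W_n^{(j^*)}(\tau)/(\sigma d_{j^*}(\tau))$. Since $|b^*|_1\le Cs$ and $\eta sr_n\to0$, uniformly in $\tau$,

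$$\eta\{\kappa_{j^*}(\tau)-1\}=(\eta-x\sigma)\{R_{j^*}(\tau;b^*)-1\}+\sigma\{\Xi_n(\tau)-x\}+o_p(1). \tag{6.9}$$

Let $I_n=\{\tau\in\mathbb T:|\tau-\tau_n^*|\le\eta^{-1/12}\}$. Outside $I_n$, the first term on the right is at most $-\mu'\eta^{1/2}/2$. So $G_n$ vanishes there wpa1.

On $I_n$, (6.2) shows that (6.9) is at most $\sigma\{\Xi_n(\tau_n^*)-x\}+o_p(1)$, with equality at $\tau_n^*$. The variable $\Xi_n(\tau_n^*)$ is asymptotically standard normal. Therefore, outside an event of vanishing probability, $\hat\tau=\tau_\circ$ if $\Xi_n(\tau_n^*)\le x$, and $\hat\tau\in I_n$ otherwise. Lemma 5 and (6.2) give

$$T_n=Z_n(\tau_n^*)\mathbf 1\{\Xi_n(\tau_n^*)>x\}+Z_n(\tau_\circ)\mathbf 1\{\Xi_n(\tau_n^*)\le x\}+o_p(1). \tag{6.10}$$

**Step 2: choice of contrast.** Consider $g_t=e_{p+j^*}+te_{j^*}$ for $t\in\{0,1\}$. Let $\mathsf a(\tau)$ and $\mathsf b(\tau)$ be the $j^*$-th diagonal entries of $M(\tau)^{-1}$ and $N(\tau)^{-1}$. Let $\pi(\tau)$ be the coefficient vector in the population regression of $X_i^{(j^*)}\mathbf 1\{Q_i<\tau_n^*\}$ on $\boldsymbol X_i(\tau)$. By homoskedasticity and (3.1),

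$$\operatorname{Cov}\big(Z_n(\tau),\Xi_n(\tau_n^*)\big)=\frac{g_t'\pi(\tau)}{d_{j^*}(\tau_n^*)\{\mathsf a(\tau)+(1-t)^2\mathsf b(\tau)\}^{1/2}},\qquad g_t'\pi(\tau_n^*)=1 .$$

Pass to a further subsequence along which all these bounded quantities converge at $\tau_n^*$ and at $\tau_\circ$. Require also that the covariance matrix of the three variables in (6.10) converges, for both values of $t$. Denote the limits of the displayed covariance by $c_*$ and $c_\circ$, and use the same subscripts for the limits of $\mathsf a$ and $\mathsf b$. We claim that $|c_*|\ne|c_\circ|$ for at least one $t$.

Suppose first that $\tau_\circ<\tau^*$. In the lower regime at $\tau_\circ$, the regressand equals $X_i^{(j^*)}$, so $g_1'\pi(\tau_\circ)=1$. Assumption 1(ii) gives $\mathsf a_\circ>\mathsf a_*$, and the claim holds with $t=1$.

Suppose instead that $\tau_\circ>\tau^*$. The regressand vanishes in the upper regime, so $g_0'\pi(\tau_\circ)=g_1'\pi(\tau_\circ)$. If $|c_*|=|c_\circ|$ held for both values of $t$, we would have

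$$\frac{\mathsf a_\circ}{\mathsf a_*}=\frac{\mathsf a_\circ+\mathsf b_\circ}{\mathsf a_*+\mathsf b_*},\qquad\text{and hence}\qquad\frac{\mathsf a_\circ}{\mathsf a_*}=\frac{\mathsf b_\circ}{\mathsf b_*}.$$

This is impossible, because $\mathsf a_\circ<\mathsf a_*$ and $\mathsf b_\circ\ge\mathsf b_*$. The claim follows.

**Step 3: over-rejection.** For standard normals $(Z,\Xi)$ with correlation $c$, put $f_z(c)=P(|Z|>z,|\Xi|>1)$. This function is even and continuous on $[-1,1]$.

The derivative in $c$ of a bivariate normal orthant probability is the joint density $\phi_c$ at the corner (Plackett, 1954). Thus

$$f_z'(c)=2\{\phi_c(z,1)-\phi_{-c}(z,1)\}>0\qquad\text{for }0<c<1 .$$

By (6.10), the multivariate Lyapunov theorem and symmetry,

$$P(|T_n|>z)\to2\{1-\Phi(z)\}+\frac x2\{f_z(c_*)-f_z(c_\circ)\}.$$

Choose $x=\operatorname{sgn}(|c_*|-|c_\circ|)$. The last term is then positive for every $z>0$. □

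## 6.4 Proof of Theorem 4

*Proof of part (i).* Work on $\mathcal E$, and put $f(\tau)=(M(\tau)-\tau M)\Delta$. By (3.2) and (6.3), $|f(\tau)|_2\le C\epsilon_n\sqrt s\,\lambda$. Also, $\hat d_j(\tau)=\sqrt\tau\,d_j+o(1)$ uniformly. For large $A$, (6.4) and (6.6) give

$$|\lambda\hat d_j(\tau)\kappa_j(\tau)-f_j(\tau)|\le\lambda(\tau d_j+C/A)\le\lambda(\hat d_j(\tau)-c).$$

Taking $v=\hat\alpha(\tau)-\tilde\alpha$ in (6.5), we obtain

$$G_n(\tau)\le2|f(\tau)|_2|v_\delta|_2-2c\lambda|v_\delta|_1-v'\hat\Sigma(\tau)v .$$

If $\epsilon_n^2s\le c'$ for a small constant $c'$, the right side is nonpositive. Then $G_n\equiv0$ and $\hat\tau=\tau_\circ$.

Otherwise, use $v'\hat\Sigma(\tau)v\ge c|v|_2^2-Cr_ns^2\lambda^2$ and $r_ns^2\to0$. This gives $\sup_\tau G_n(\tau)\le C\epsilon_n^2s\lambda^2$. In this case $\Lambda_n\to0$ forces $\rho_n\ge\lambda^2$ for large $n$, so

$$|\hat\tau-\tau_\circ|\le\sup_\tau G_n(\tau)/\rho_n\le C\Lambda_n .$$

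In both cases $\hat\tau\to_p\tau_\circ$, and Lemma 5 applies. □

*Proof of part (ii).*

**Step 1: the upper bound.** Take any sequence of laws in $\mathcal P_n$. Let $m^0(\tau)$ be $\Theta(\tau)e_{p+1}$ computed with $\tau M$ in place of $M(\tau)$. By (3.2), both the norm and the Lipschitz constant of $m-m^0$ are $O(\epsilon_n)$. Put $\theta=M^{-1}e_1$. Then

$$\sigma_g^2(\tau)=\frac{\theta'M\theta}{\tau(1-\tau)}+O(\epsilon_n).$$

By (3.1), (6.2) and Lemma 5, uniformly in $\tau$,

$$T_n(\tau)=\mathbb Z_n(\tau)+o_p(1),\qquad \mathbb Z_n(\tau)=\frac{B_n(\tau)}{\sqrt{\tau(1-\tau)}},\qquad B_n(\tau)=\frac{\theta'\{W_n(\tau)-\tau W_n(1)\}}{(\theta'M\theta)^{1/2}}. \tag{6.11}$$

The functional central limit theorem shows that $B_n$ converges weakly to $\mathbb B$. The supremum in (3.3) has a continuous distribution. So the right side of (3.3) bounds the asymptotic size of every rule for choosing the threshold.

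**Step 2: a least favorable model.** Put $\varrho_n=\rho_n/\lambda^2$, and define

$$\nu_n=\Lambda_n^{1/8},\qquad h_n=\nu_n\sqrt{1+\varrho_n},\qquad H_n(\tau)=(h_n^2+\varrho_n|\tau-\tau_\circ|)^{1/2}.$$

Then $\nu_n\to\infty$, $H_n/h_n\to1$ uniformly, and $\nu_nh_n=o(\epsilon_n\sqrt s)$. On $\mathbb T$, let

$$F_n(\tau)=\cos(\pi\nu_n\tau)\big\{\sqrt\tau+\sqrt{\tau(1-\tau)}\,H_n(\tau)\big\}-\tau. \tag{6.12}$$

Extend $F_n$ linearly to $[0,1]$ with $F_n(0)=F_n(1)=0$. Then $|F_n|\le Ch_n$, and the Lipschitz constant of $F_n$ is at most $C\nu_nh_n$.

Use the design (4.1) with $k=s-1$ and $\psi=2F_n'/\sqrt k$. Set $\beta_0^{(1)}=1$ and $\beta_0^{(j)}=\lambda/2$ for $2\le j\le k+1$, with all other slopes zero. Since $\sup|\psi|=o(\epsilon_n)$, this law belongs to $\mathcal P_n$ for large $n$. It has $\theta=e_1$, and

$$Y_i=1+\lambda\xi_i+U_i,\qquad \xi_i=\tfrac12\sum_{j=2}^{k+1}X_i^{(j)},\qquad E[\xi_i\mid Q_i]=F_n'(Q_i),\qquad E\xi_i^2=k/4 .$$

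**Step 3: solving the Lasso.** Define

$$\hat q(\tau)=n^{-1}\sum_i\mathbf 1\{Q_i<\tau\},\qquad S_n(\tau)=n^{-1}\sum_i(Y_i-\bar Y+\lambda)\mathbf 1\{Q_i<\tau\}.$$

By (6.1), uniformly in $\tau$, $\hat q(\tau)=\tau+O_p(n^{-1/2})$ and

$$\sqrt nS_n(\tau)=\eta\{\tau+F_n(\tau)\}+B_n(\tau)+O_p(\lambda\sqrt s). \tag{6.13}$$

The last term is $o_p(1)$.

Consider the candidate solution whose only possibly nonzero entries are

$$\hat\delta^{(1)}(\tau)=\operatorname{sgn}(S_n)\frac{(|S_n|-\lambda\sqrt{\hat q})_+}{\hat q(1-\hat q)},\qquad\hat\beta^{(1)}(\tau)=\bar Y-\lambda-\hat q\,\hat\delta^{(1)}(\tau).$$

Wpa1, $|\hat\delta^{(1)}(\tau)|+|\hat\beta^{(1)}(\tau)-1|\le C\lambda h_n\to0$ for all $\tau$. So the intercept is positive, and direct substitution verifies the optimality conditions in these two coordinates.

For the other coordinates, let $v$ be the candidate minus $\alpha_0$, so that $|v|_1\le Cs\lambda$. On $\mathcal E$, the vector of residual correlations, $n^{-1/2}\boldsymbol W_n-\hat\Sigma v$, is within $2C_0\lambda/A$ of $-\Sigma v$ in every coordinate.

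For $2\le j\le k+1$, we have $M_{1j}(\tau)=2F_n(\tau)/k$. Since $h_n^2/k\to0$,

$$(\Sigma v)_j=-\lambda/2+o(\lambda),\qquad(\Sigma v)_{p+j}=-\tau\lambda/2+o(\lambda).$$

For $j>k+1$, both entries vanish. The corresponding penalty levels are $\lambda(1+o(1))$ and $\lambda(\sqrt\tau+o(1))$. For large $A$, all remaining optimality conditions therefore hold strictly, and the candidate is the Lasso solution.

The same check shows that $\tilde\beta=(\bar Y-\lambda)e_1$. Substituting both solutions into (2.1) gives, wpa1 and for all $\tau$,

$$G_n(\tau)=\frac{(|S_n|-\lambda\sqrt{\hat q})_+^2}{\hat q(1-\hat q)}=\hat q(1-\hat q)\,\hat\delta^{(1)}(\tau)^2. \tag{6.14}$$

**Step 4: the Lasso maximizes the $t$-statistic.** Replacing $\hat q$ by $\tau$ in the middle expression of (6.14) changes $\sqrt{nG_n}$ by $O_p(\lambda h_n)=o_p(1)$. Hence (6.12) and (6.13) give, uniformly on $\mathbb T$,

$$\sqrt{nG_n(\tau)}\le\eta H_n(\tau)+|\mathbb Z_n(\tau)|+o_p(1).$$

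At the points $\tau_l=l/\nu_n\in\mathbb T$, with $l$ an integer, the cosine equals $(-1)^l$. Uniformly over these points,

$$\sqrt{nG_n(\tau_l)}=\eta H_n(\tau_l)+(-1)^l\mathbb Z_n(\tau_l)+o_p(1).$$

Since $\eta^2H_n(\tau)^2=\eta^2h_n^2+n\rho_n|\tau-\tau_\circ|$, the estimator $\hat\tau$ maximizes

$$\Psi_n(\tau)=\frac{nG_n(\tau)-\eta^2H_n(\tau)^2}{2\eta h_n}$$

over $\mathbb T_n$. Square the two preceding relations and use $H_n/h_n\to1$. Uniformly,

$$\Psi_n(\tau)\le|\mathbb Z_n(\tau)|+o_p(1),\qquad \Psi_n(\tau_l)=(-1)^l\mathbb Z_n(\tau_l)+o_p(1).$$

Moving $\tau_l$ up to the nearest point of $\mathbb T_n$ leaves $G_n$ unchanged. The largest spacing of $\mathbb T_n$ is $O_p(\log n/n)$, so $\Psi_n$ changes by $O_p(\eta h_n\log n/n)=o_p(1)$.

Every point of $\mathbb T$ lies within $2/\nu_n$ of points $\tau_l$ of both parities. Also, $\mathbb Z_n$ is asymptotically equicontinuous by Step 1. Consequently,

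$$|\mathbb Z_n(\hat\tau)|+o_p(1)\ge\Psi_n(\hat\tau)\ge\sup_{\tau\in\mathbb T}|\mathbb Z_n(\tau)|-o_p(1).$$

With (6.11), this gives $|T_n|=\sup_\tau|T_n(\tau)|+o_p(1)$, so the upper bound is attained.

Finally, $\Psi_n(\hat\tau)\ge-o_p(1)$ implies $G_n(\hat\tau)\ge\lambda^2h_n^2(1-o_p(1))$. By (6.14), $|\hat\delta^{(1)}|/\lambda\to_p\infty$. □

# References

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica 61*(4), 821–856.

Andrews, I., T. Kitagawa, and A. McCloskey (2021). Inference after estimation of breaks. *Journal of Econometrics 224*(1), 39–59.

Banerjee, M. and I. W. McKeague (2007). Confidence sets for split points in decision trees. *The Annals of Statistics 35*(2), 543–574.

Berk, R., L. Brown, A. Buja, K. Zhang, and L. Zhao (2013). Valid post-selection inference. *The Annals of Statistics 41*(2), 802–837.

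Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics 37*(4), 1705–1732.

Bühlmann, P. and B. Yu (2002). Analyzing bagging. *The Annals of Statistics 30*(4), 927–961.

Callot, L., M. Caner, A. B. Kock, and J. A. Riquelme (2017). Sharp threshold detection based on sup-norm error rates in high-dimensional models. *Journal of Business & Economic Statistics 35*(2), 250–264.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika 64*(2), 247–254.

Elliott, G. and U. K. Müller (2014). Pre and post break parameter inference. *Journal of Econometrics 180*(2), 141–157.

Hansen, B. E. (1996). Inference when a nuisance parameter is not identified under the null hypothesis. *Econometrica 64*(2), 413–430.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *The Annals of Statistics 18*(1), 191–219.

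Knight, K. and W. Fu (2000). Asymptotics for lasso-type estimators. *The Annals of Statistics 28*(5), 1356–1378.

Lee, S., M. H. Seo, and Y. Shin (2016). The lasso for high dimensional regression with a possible change point. *Journal of the Royal Statistical Society: Series B 78*(1), 193–210.

Leeb, H. and B. M. Pötscher (2005). Model selection and inference: Facts and fiction. *Econometric Theory 21*(1), 21–59.

Li, J. and H. Yan (2024). Uniform inference in high-dimensional threshold regression models. arXiv:2404.08105, version dated September 19, 2024.

Li, J. and H. Yan (revised). Inference for high-dimensional regression with a possible threshold. Later version of arXiv:2404.08105.

Miller, R. and D. Siegmund (1982). Maximally selected chi square statistics. *Biometrics 38*(4), 1011–1016.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika 41*, 351–360.

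van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics 42*(3), 1166–1202.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory 55*(5), 2183–2202.

Zhao, P. and B. Yu (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research 7*, 2541–2563.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association 101*(476), 1418–1429.
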